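\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}

\begin{document}

\title{Relaxed Lagrangian duality in convex infinite optimization: zero duality gap and amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex minimax programs on the unit ball of a space of continuous Banach-valued functions on a compact metric space. Each constraint is Lipschitz and involves the values of the unknown at $r$ points. For every hereditary, covering, Borel family $\HH$ of finite sets of indices, we determine within a factor $4r$ the largest gap of the relaxed Lagrangian-Haar dual over all normalized programs that have a given pattern of points and use a compact subset of its indices. The answer is the mass that must be deleted to split the constraint graph into members of $\HH$. When each point occurs in countably many constraints, it follows that finitely supported multipliers close the gap for all these programs if and only if the graph is amenable. Linear programs in finitely many unknown functions already detect a failure. We also bound the gap left by $k$ multipliers, in terms of the isoperimetric profile for group actions and of Property A for discrete patterns of bounded degree.
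\end{abstract}

\section{Introduction}

Dinh, Goberna, L\'{o}pez and Volle \cite{DGLVa,DGLVb} attach to a convex program
\[
(\rP)\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,
\]
on a locally convex space $X$, and to a family $\HH$ of non-empty finite subsets of $T$, the relaxed dual
\begin{equation}
(\rD_{\HH})\qquad \sup_{H\in\HH,\ \lambda\in\R_+^H}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\lambda_tf_t(x)\Big\}.\label{dual}
\end{equation}
The family $\FF(T)$ of all non-empty finite sets gives the Lagrangian-Haar dual $(\rD)$. We write $\HH_k$ for the family of non-empty sets with at most $k$ elements. The basic question is to recognize, from the structure of the constraints, the families for which $\inf(\rP)=\sup(\rD_\HH)$. The corollaries on reverse strong duality in \cite{DGLVb} concern directed families and, under a concavity assumption, $\HH_1$. They require a weakly inf-locally compact Lagrangian, which is rarely available in a space of continuous functions.

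We answer the question for the following class of problems. Let $T$ and $\Omega$ be compact metrizable spaces and let $\theta_1,\dots,\theta_r:T\to\Omega$ be continuous maps, called the \textit{pattern}. The unknown is a continuous map $x$ from $\Omega$ to the unit ball of a separable Banach space, and the program is
\begin{equation}
(\rP)\qquad \inf y\quad\text{s.t.}\quad g\big(t,x(\theta_1t),\dots,x(\theta_rt)\big)\le y,\quad t\in K.\label{primal}
\end{equation}
Here $K$ is a compact subset of $T$, and $g$ is continuous, with $g(t,\cdot)$ convex and $1$-Lipschitz. Functional inequalities, Bellman inequalities of deterministic control and uniform approximation by linear superpositions lead to such programs once a bound is placed on the unknown.

Join two indices when their constraints use a common point of $\Omega$. Given a probability measure on $T$, consider the mass that has to be deleted in order that all remaining connected components belong to $\HH$, and let $\kappa(\HH)$ be the supremum of this mass over all measures. Our main result, Theorem \ref{main}, states that for every pattern and every hereditary, covering, Borel family $\HH$,
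\begin{equation}
\frac{\kappa(\HH)}{2r}\ \le\ \sup\big\{\inf(\rP)-\sup(\rD_\HH)\big\}\ \le\ 2\kappa(\HH).\label{estimate}
\end{equation}
The supremum runs over all programs (\ref{primal}) with that pattern. If the maps $\theta_i$ have countable fibres, linear programs in finitely many unknown real functions suffice for the lower bound. For such patterns, $(\rD)$ has no gap for any of these programs exactly when the connectivity relation of the graph is hyperfinite with respect to every measure, that is, amenable (Theorem \ref{amen}).

Recent work on convex infinite programs closes the gap by enlarging the set of multipliers \cite{HKL}, or compares a program with a biconjugate relaxation \cite{CHL}. If the multipliers are to remain finitely supported, a theorem of Haydon \cite{Hay} implies that there is no gap for linear minimax programs, with weak*-continuous data on a compact index set, on the ball of a Banach space that does not contain $\ell_1$. This leaves out $C(\Omega)$ for uncountable $\Omega$. In that space the closest results come from approximation theory. Finite chains of points govern approximation by sums of two algebras \cite{Kha,MO}, while Sternfeld \cite{Ste} showed that for three or more algebras atomic measures need not suffice. We know of no earlier necessary and sufficient condition in terms of the pattern.

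Several ideas in the proofs come from ergodic theory and coarse geometry. The use of amenability to select measurably from convex sets goes back to Zimmer \cite{Zim}. Its equivalence with hyperfiniteness is due to Connes, Feldman and Weiss \cite{CFW}, and our exhaustion argument adapts the isoperimetric approach of Kaimanovich \cite{Kai} and Marks \cite{Mar}. The linear program behind the lower bound is a weighted relative of the flows of Block and Weinberger \cite{BW}. It is built on the given pattern, and so that the constants in (\ref{estimate}) do not depend on the sizes of the fibres. For discrete graphs we use the known equivalence of Property A with weighted hyperfiniteness \cite{BNSWW,Ele,Sak}. Bell and Nag\'{o}rko \cite{BN} express Property A by particular linear programs, and local approximation of max-min linear programs is studied in \cite{FKMS}.

Section 2 fixes the setting and Section 3 proves (\ref{estimate}). Section 4 characterizes zero duality gap, and derives a Farkas lemma, a duality theorem under Slater's condition and a result on superpositions. Section 5 deals with $\HH_k$. It also shows that two-point constraints on one real function are exceptional: for them the gap is at most $1/k$, whatever the pattern.

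\section{Preliminaries}

Throughout, $T$ and $\Omega$ are non-empty compact metrizable spaces, except in Corollary \ref{propA}, and the pattern $\theta_1,\dots,\theta_r$ is fixed. The set of Borel probability measures on a compact space $K$ is $\PP(K)$. For a finite set $H$ we identify $\PP(H)$ with the unit simplex of $\R^H$. The space $\R^d$ with the maximum norm is $\ell_\infty^d$.

\subsection{Local programs and their relaxed duals}

\begin{definition}
A local program consists of a non-empty compact set $K\subset T$, a separable Banach space $Y$ with closed unit ball $B$, and a continuous function $g:K\times B^r\to\R$ such that each $g(t,\cdot)$ is convex and
\[
|g(t,\xi)-g(t,\xi')|\le\max_i\|\xi_i-\xi_i'\|.
\]
It is linear if each $g(t,\cdot)$ is affine.
\end{definition}

For an arbitrary map $x:\Omega\to B$ put $f_t(x):=g(t,x(\theta_1t),\dots,x(\theta_rt))$. Two values of $f_t$ differ by at most $2$. Let $U$ be the set of continuous maps from $\Omega$ to $B$. We regard (\ref{primal}) as a program on $C(\Omega,Y)\times\R$ whose objective equals $y$ for $x\in U$ and $+\infty$ otherwise.

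All families $\HH\subset\FF(T)$ are assumed to be \textit{covering} (their union is $T$), \textit{hereditary} (they contain the non-empty subsets of their members) and \textit{Borel} (the set of $(t_1,\dots,t_k)$ with $\{t_1,\dots,t_k\}\in\HH$ is Borel in $T^k$ for each $k$). Adding subsets to a family does not change (\ref{dual}). Both $\FF(T)$ and $\HH_k$ have the three properties.

Minimization over $y$ forces the multipliers to add up to one. Therefore
\[
\inf(\rP)=\inf_{x\in U}\max_{t\in K}f_t(x),\qquad
\sup(\rD_\HH)=\sup_{\substack{H\in\HH,\ H\subset K\\ \lambda\in\PP(H)}}\ \inf_{x\in U}\sum_{t\in H}\lambda_tf_t(x).
\]
Both values are finite. We denote by $\gamma(\HH)$ the supremum of $\inf(\rP)-\sup(\rD_\HH)$ over all local programs, and by $\gamma^d(\HH)$ its supremum over the linear ones with $Y=\ell_\infty^d$.

\begin{lemma}\label{values}
For every local program the following statements hold.

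$\mathrm{(i)}$ One has $\inf(\rP)=\max_{\mu\in\PP(K)}\inf_x\int f_t(x)\,d\mu(t)$, where $x$ may range either over $U$ or over all Borel maps $\Omega\to B$.

$\mathrm{(ii)}$ One has $\sup(\rD_\HH)=\sup_{H\in\HH,\,H\subset K}\inf_x\max_{t\in H}f_t(x)$, where $x$ may range either over $U$ or over all maps $\Omega\to B$.

$\mathrm{(iii)}$ If $\dim Y<\infty$, then $\sup(\rD)=\min_{x\in B^\Omega}\sup_{t\in K}f_t(x)$.
\end{lemma}

\begin{proof}
The integral in (i) is convex in $x\in U$, and it is affine and continuous in $\mu$ on the weak*-compact set $\PP(K)$. Fan's minimax theorem \cite{Fan} gives (i) with $x\in U$. Applied to $H$ in place of $K$, it gives (ii) with $x\in U$.

Let $m:=\sum_i(\theta_i)_*\mu$. By the theorems of Lusin and Dugundji, a Borel map $\Omega\to B$ coincides with an element of $U$ outside a set of $m$-measure at most $\delta$. The two integrals then differ by at most $2\delta$, which completes (i). An arbitrary map coincides with an element of $U$ on any finite set, which completes (ii). Finally, (iii) follows from (ii) and the compactness of $B^\Omega$.
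\end{proof}

\subsection{The constraint graph}

For $A\subset T$ and $\omega\in\Omega$ put
\[
N(A):=\bigcup_{i=1}^r\theta_i(A),\qquad I_A(\omega):=\{(t,i)\in A\times\{1,\dots,r\}:\theta_it=\omega\}.
\]
The elements of $I_A(\omega)$ are the \textit{incidences} of $A$ at $\omega$. Distinct indices $s,t$ are \textit{adjacent} if $N(\{s\})\cap N(\{t\})\ne\emptyset$. Connectedness, components and distances in a set $A\subset T$ always refer to the graph induced on $A$, and never to the topology of $T$. Distinct components $C,C'$ of $A$ satisfy $N(C)\cap N(C')=\emptyset$.

\begin{definition}
A set $G\subset T$ is $\HH$-admissible if it is Borel and all its components belong to $\HH$. The cut number of $\HH$ is
\[
\kappa(\HH):=\sup_{\mu\in\PP(T)}\ \inf\{\mu(T\setminus G):G\text{ is $\HH$-admissible}\}\in[0,1].
\]
\end{definition}

\subsection{Countable Borel equivalence relations}

By the Lusin-Novikov theorem \cite[Theorem 18.10]{Kec}, a Borel subset of a product of standard Borel spaces whose sections are countable is a countable union of graphs of Borel maps with Borel domains. Hence projections of such sets are Borel, sums of non-negative Borel functions over their sections are Borel, and a point of each non-empty section can be selected in a Borel way. These facts justify the measurability assertions in Section 3.

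We say that the pattern has \textit{countable fibres} if every $I_T(\omega)$ is at most countable. Assume this in the rest of the subsection. Then $T$ is a countable union of Borel sets on which all the $\theta_i$ are injective. Taking finitely many of them, we get:
\begin{equation}
\begin{array}{l}
\text{for all $\mu\in\PP(T)$ and $\delta>0$ there is a Borel set $A_0$ with}\\
\mu(T\setminus A_0)\le\delta\quad\text{and}\quad\sup_\omega|I_{A_0}(\omega)|<\infty.
\end{array}\label{bdd}
\end{equation}

The relation $\RR$ of lying in the same component of $T$ is a Borel equivalence relation with countable classes. We recall some standard facts \cite[Sections 1 and 8]{KM}. A measure is \textit{quasi-invariant} if the $\RR$-saturation of each null set is null. The relation $\RR$ is induced by a Borel action of a countable group. Averaging the translates of $\mu\in\PP(T)$ with positive weights gives a quasi-invariant $\bar\mu\in\PP(T)$ with $\mu\ll\bar\mu$. Let $\bar\rho$ be the Radon-Nikodym cocycle of $\bar\mu$, let $h=d\mu/d\bar\mu$, and set $\rho(s,t)=\bar\rho(s,t)h(s)/h(t)$ where $h>0$.

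In this way we obtain a $\mu$-conull Borel set $T_0$ and a positive Borel function $\rho$ on $\RR\cap T_0^2$ such that $\rho(s,t)\rho(t,u)=\rho(s,u)$ and
\begin{equation}
\int_{T_0}\sum_s\Phi(t,s)\,d\mu(t)=\int_{T_0}\sum_s\Phi(s,t)\rho(s,t)\,d\mu(t)\label{mtp}
\end{equation}
for each Borel $\Phi\ge0$. The sums run over the $s\in T_0$ that are equivalent to $t$. This is the \textit{mass transport formula}. It implies that the saturation in $T_0$ of a null subset of $T_0$ is null.

We write $\rho(s,t)=w(s)/w(t)$, where the positive \textit{weights} $w$ are defined on each class up to a common factor. Only their ratios need to be Borel. The weight of an incidence $(t,i)$ is $w(t)$, and the weight of a finite set of indices or incidences is the sum of the weights of its elements.

\section{The $\HH$-duality gap}

The upper bound in (\ref{estimate}) is obtained by solving the components of an admissible set independently of each other.

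\begin{lemma}\label{upper}
For every pattern, $\gamma(\HH)\le2\kappa(\HH)$.
\end{lemma}

\begin{proof}
Consider a local program, put $v:=\sup(\rD_\HH)$, and let $\mu\in\PP(K)$ attain the maximum in Lemma \ref{values}(i). Given $\delta>0$, take an $\HH$-admissible $G$ with $\mu(T\setminus G)\le\kappa(\HH)+\delta$. As $\HH$ is hereditary, we may assume $G\subset K$. The components of $G$ are finite, so the maps $\theta_i$ are finite-to-one on $G$.

Let $(x^n)$ be a dense sequence in $U$. For $t\in G$, let $n(t)$ be the least $n$ such that $f_s(x^n)<v+\delta$ for all $s$ in the component of $t$ in $G$. It exists by Lemma \ref{values}(ii). The function $n(\cdot)$ is Borel and constant on components. Define
\[
x(\theta_it):=x^{n(t)}(\theta_it)\qquad(t\in G,\ 1\le i\le r),
\]
and $x:=0$ outside $N(G)$. Indices of $G$ that share a point lie in the same component, so $x$ is a well-defined Borel map. It satisfies $f_t(x)<v+\delta$ on $G$.

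For every $t\in K$ we have $\{t\}\in\HH$, hence $\inf f_t\le v$ and $f_t(x)\le v+2$. By Lemma \ref{values}(i),
\[
\inf(\rP)\le\int f_t(x)\,d\mu(t)\le v+\delta+2(\kappa(\HH)+\delta).
\]
Let $\delta\to0$.
\end{proof}

In the next two lemmas the pattern has countable fibres, $\mu\in\PP(T)$ is fixed, and $A_0\subset T_0$ is a Borel set with $|I_{A_0}(\omega)|\le d$ for all $\omega$. The graph on $A_0$ then has bounded degree. For a Borel set $A\subset A_0$ and a finite set $F\subset A$, put
\[
\partial_AF:=\sum_{\omega\in N(F)}\min\big\{w(I_F(\omega)),\ w(I_{A\setminus F}(\omega))\big\}.
\]
This is the cost of detaching $F$ from the rest of $A$ by deleting the lighter side at each point. Both $\partial_AF$ and $w(F)$ are additive over the components of $F$. For connected $F$, their ratio does not depend on the normalization of $w$.

We first turn an isoperimetric inequality into a duality gap.

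\begin{lemma}\label{program}
Let $A\subset A_0$ be Borel with $\mu(A)>0$, and let $\eta>0$. If $\partial_AF\ge\eta\,w(F)$ for every connected $F\in\HH$ contained in $A$, then $\gamma^d(\HH)\ge\eta/(2r)$.
\end{lemma}

\begin{proof}
Fix a Borel linear order on $T\times\{1,\dots,r\}$. For $x:\Omega\to[-1,1]^d$ and $e\in I_A(\omega)$, let $x_e$ be the $j$th coordinate of $x(\omega)$, where $j$ is the rank of $e$ in $I_A(\omega)$. Thus each incidence has a coordinate of its own. Put
\[
\bar x(\omega):=\frac{\sum_{e\in I_A(\omega)}w(e)x_e}{w(I_A(\omega))},\qquad
f_t(x):=\frac1{2r}\sum_{i=1}^r\big(x_{(t,i)}-\bar x(\theta_it)\big),\quad t\in A.
\]
Then $f_t(x)$ is a linear function of $(x(\theta_1t),\dots,x(\theta_rt))$. Its coefficient vector $a(t)\in\R^{dr}$ is Borel in $t$ and satisfies $\|a(t)\|_1\le1$. Given $\delta>0$, Lusin's theorem provides a compact set $K\subset A$ on which $a$ is continuous and such that $\mu(A\setminus K)\le\delta\mu(K)$. The functions $f_t$, $t\in K$, form a linear local program with $Y=\ell_\infty^d$.

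\textit{The primal value.} Let $x\in U$. Apply (\ref{mtp}) to the function that vanishes outside $A^2$ and is given on $\RR\cap A^2$ by
\[
\Phi(t,s):=\sum_{i,j:\ \theta_it=\theta_js}\frac{w(s)}{w(I_A(\theta_it))}\,\big(1+x_{(s,j)}\big).
\]
The left-hand side is $\int_A\sum_i(1+\bar x(\theta_it))\,d\mu(t)$, and the right-hand side is $\int_A\sum_j(1+x_{(t,j)})\,d\mu(t)$. Hence $\int_Af_t(x)\,d\mu(t)=0$. Since $|f_t|\le1$, we get $\int_Kf_t(x)\,d\mu(t)\ge-\delta\mu(K)$, and so $\inf(\rP)\ge-\delta$.

\textit{The dual value.} Let $H\in\HH$, $H\subset K$, and $\lambda\in\PP(H)$. Put $\phi(t):=\lambda_t/w(t)$ on $H$ and $\phi:=0$ on $A\setminus H$. For $e=(t,i)$ write $\phi_e:=\phi(t)$, and let $\bar\phi(\omega)$ be the weighted mean of the $\phi_e$ over $I_A(\omega)$. Then
\[
\begin{split}
2r\sum_{t\in H}\lambda_tf_t(x)&=\sum_{\omega\in N(H)}\ \sum_{e\in I_A(\omega)}w(e)\,\phi_e\,\big(x_e-\bar x(\omega)\big)\\
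&=\sum_{\omega\in N(H)}\ \sum_{e\in I_A(\omega)}w(e)\big(\phi_e-\bar\phi(\omega)\big)x_e.
\end{split}
\]
The finitely many numbers $x_e$ that occur here can be prescribed freely in $[-1,1]$. Consequently
\begin{equation}
\inf_{x\in U}\sum_{t\in H}\lambda_tf_t(x)=-\frac1{2r}\sum_{\omega\in N(H)}\ \sum_{e\in I_A(\omega)}w(e)\,|\phi_e-\bar\phi(\omega)|.\label{dualvalue}
\end{equation}
For $\tau>0$ let $F_\tau:=\{t\in H:\phi(t)>\tau\}$. At each $\omega\in N(H)$,
\[
\begin{split}
\sum_ew(e)\,|\phi_e-\bar\phi(\omega)|&=\int_0^\infty\sum_ew(e)\,\big|\mathbf 1_{\{\phi_e>\tau\}}-\mathbf 1_{\{\bar\phi(\omega)>\tau\}}\big|\,d\tau\\
&\ge\int_0^\infty\min\big\{w(I_{F_\tau}(\omega)),\,w(I_{A\setminus F_\tau}(\omega))\big\}\,d\tau.
\end{split}
\]
The components of $F_\tau$ belong to $\HH$. So the double sum in (\ref{dualvalue}) is at least
\[
\int_0^\infty\partial_AF_\tau\,d\tau\ge\eta\int_0^\infty w(F_\tau)\,d\tau=\eta\sum_{t\in H}\lambda_t=\eta.
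\]
Thus $\sup(\rD_\HH)\le-\eta/(2r)$. The gap is at least $\eta/(2r)-\delta$, and $\delta$ is arbitrary.
\end{proof}

If all gaps are small, Lemma \ref{program} supplies members of $\HH$ with small boundary inside every set of positive measure. We remove them successively.

\begin{lemma}\label{exhaust}
If $\eta>2r\gamma^d(\HH)$, there is an $\HH$-admissible set $G\subset A_0$ with $\mu(A_0\setminus G)\le\eta$.
\end{lemma}

\begin{proof}
Call a pair $(G,Q)$ of disjoint Borel subsets of a Borel set $A\subset A_0$ a \textit{partial cut} of $A$ if
\begin{itemize}
\item[(a)] $G$ is $\HH$-admissible;
\item[(b)] no index of $G$ is adjacent to an index of $A\setminus(G\cup Q)$;
\item[(c)] $\mu(Q)\le\eta\,\mu(G\cup Q)$.
\end{itemize}
Its \textit{size} is $\mu(G\cup Q)$.

\textit{Step 1: if $\mu(A)>0$, then $A$ has a partial cut of positive size.} Call $F\subset A$ \textit{thin} if it is connected, belongs to $\HH$ and satisfies $\partial_AF<\eta\,w(F)$. Each index lies in countably many finite connected sets, so the union of the thin sets is Borel. Suppose that it is null, and remove its saturation from $A$. The remaining set $A'$ has positive measure and contains no thin set, and $\partial_{A'}F=\partial_AF$ for $F\subset A'$. Lemma \ref{program}, applied to $A'$, contradicts the choice of $\eta$. Hence, for some $\ell$, the union $Z_\ell$ of the thin sets with at most $\ell$ elements has positive measure.

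Fix a countable base of $T$. Assign to each $t\in A$ the first basic set that contains $t$ and no other index at distance at most $2\ell+1$ from $t$ in $A$. Distinct indices with the same basic set are at distance greater than $2\ell+1$. Therefore $Z_\ell$ has a Borel subset $Z$ of positive measure whose points are at mutual distances greater than $2\ell+1$. Select, in a Borel way, a thin set $F_z\ni z$ with at most $\ell$ elements for each $z\in Z$.

At each $\omega\in N(F_z)$ take the lighter of $I_{F_z}(\omega)$ and $I_{A\setminus F_z}(\omega)$, choosing the first in case of a tie. Let $Q_z$ consist of the indices that occur in these sets. Then
\[
w(Q_z)\le\partial_AF_z<\eta\,w(F_z).
\]
The set $F_z\cup Q_z$ lies within distance $\ell$ of $z$, so these sets are pairwise disjoint and non-adjacent. Put
\[
G:=\bigcup_{z\in Z}(F_z\setminus Q_z),\qquad Q:=\bigcup_{z\in Z}Q_z.
\]
Property (a) holds because $\HH$ is hereditary. If $t\in F_z\setminus Q_z$ and $s\in A\setminus F_z$ share a point $\omega$, the set chosen at $\omega$ was $I_{A\setminus F_z}(\omega)$, and so $s\in Q_z$. This proves (b). By (\ref{mtp}),
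\[
\mu(Q)=\int_Z\frac{w(Q_z)}{w(z)}\,d\mu(z)\le\eta\int_Z\frac{w(F_z)}{w(z)}\,d\mu(z)=\eta\,\mu\Big(\bigcup_{z\in Z}F_z\Big),
\]
which gives (c). The size is at least $\mu(Z)>0$.

\textit{Step 2: exhaustion.} Order the partial cuts of $A_0$ by inclusion of both sets. The union $(G,Q)$ of an increasing sequence $(G_n,Q_n)$ is again a partial cut. Indeed, (b) and (c) pass to the limit, and (b) shows that each component of $G_n$ is a component of $G$, whence (a).

Start from $(\emptyset,\emptyset)$, and at the $n$th stage choose an extension whose size is within $1/n$ of the supremum of the sizes of all extensions. The union $(G,Q)$ has no extension of larger size. If $A:=A_0\setminus(G\cup Q)$ had positive measure, Step 1 would give a partial cut $(G',Q')$ of $A$ of positive size. Then $(G\cup G',Q\cup Q')$ would be a larger partial cut of $A_0$, since $G$ and $G'$ are not adjacent. Hence $\mu(A)=0$ and $\mu(A_0\setminus G)=\mu(Q)\le\eta$.
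\end{proof}

\begin{theorem}[Size of the $\HH$-duality gap]\label{main}
For every pattern and every hereditary, covering, Borel family $\HH$,
\[
\frac{\kappa(\HH)}{2r}\le\gamma(\HH)\le2\kappa(\HH).
\]
In particular, $\inf(\rP)=\sup(\rD_\HH)$ for all local programs if and only if $\kappa(\HH)=0$.

If the fibres are countable, then $\kappa(\HH)\le2r\sup_d\gamma^d(\HH)$. If $|I_T(\omega)|\le d$ for all $\omega$, then $\kappa(\HH)\le2r\gamma^d(\HH)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{upper}. Suppose that the fibres are countable, and let $\eta>2r\sup_d\gamma^d(\HH)$. Given $\mu$ and $\delta$, take $A_0$ as in (\ref{bdd}) and intersect it with $T_0$. Lemma \ref{exhaust} gives an admissible $G$ with $\mu(T\setminus G)\le\eta+\delta$. Hence $\kappa(\HH)\le\eta$. If $|I_T(\omega)|\le d$ for all $\omega$, the same argument applies with $A_0=T_0$ and any $\eta>2r\gamma^d(\HH)$.

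Suppose now that some fibre $K=\theta_i^{-1}(\omega)$ is uncountable. It carries a non-atomic probability measure $\mu$. Take $Y=C(K)$ and
\[
g(t,\xi):=\frac12\Big(\xi_i(t)-\int\xi_i\,d\mu\Big).
\]
Then $\int f_t(x)\,d\mu(t)=0$ for every $x$, so $\inf(\rP)\ge0$. For each finite $H\subset K$, the unit ball of $Y$ contains functions that equal $-1$ on $H$ and have integral arbitrarily close to $1$. So $\sup(\rD_\HH)\le-1$ and $\gamma(\HH)\ge1\ge\kappa(\HH)$.
\end{proof}

\section{Zero duality gap and the Farkas lemma}

For $\HH=\FF(T)$, the vanishing of the cut number is a familiar property in ergodic theory.

\begin{definition}
The pattern is amenable if it has countable fibres and, for each $\mu\in\PP(T)$, the restriction of $\RR$ to some $\mu$-conull Borel set is the union of an increasing sequence of Borel equivalence relations with finite classes.
\end{definition}

The last condition is called $\mu$-hyperfiniteness. For quasi-invariant $\mu$ it is equivalent to the amenability of the measured relation \cite{CFW}. For example, let $T=\Omega$. The pattern is amenable if the $\theta_i$ generate an amenable group of homeomorphisms \cite{CFW}, or if they are iterates of one continuous countable-to-one map \cite{DJK}.

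\begin{theorem}[Characterization of zero duality gap]\label{amen}
For every pattern the following statements are equivalent:

$\mathrm{(i)}$ The pattern is amenable.

$\mathrm{(ii)}$ $\inf(\rP)=\sup(\rD)$ for every local program.

\noindent If the fibres are countable, they are also equivalent to each of these:

$\mathrm{(iii)}$ For every local program with $\dim Y<\infty$ and every $\mu\in\PP(K)$, there is a Borel map $x:\Omega\to B$ with $f_t(x)\le\sup(\rD)$ for $\mu$-almost all $t$.

$\mathrm{(iv)}$ $\inf(\rP)=\sup(\rD)$ for every linear local program with $\dim Y<\infty$.
\end{theorem}

\begin{proof}
The last part of the proof of Theorem \ref{main} shows that (ii) forces countable fibres, so we may assume them throughout. By that theorem, each of (ii) and (iv) is equivalent to $\kappa(\FF(T))=0$.

Assume (i), and fix $\mu$ and $\delta>0$. Take $A_0$ as in (\ref{bdd}), inside a conull set on which $\RR$ is the increasing union of Borel relations $\RR_n$ with finite classes. Let $G_n$ consist of the $t\in A_0$ that are $\RR_n$-equivalent to all their neighbours in $A_0$. Each $t$ has finitely many such neighbours, so $G_n$ increases to $A_0$. A component of $G_n$ lies in one $\RR_n$-class and is finite. Hence $\kappa(\FF(T))=0$.

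Conversely, assume $\kappa(\FF(T))=0$. Given $\mu$, take a quasi-invariant $\bar\mu\gg\mu$ and Borel sets $G_n$ with finite components and $\bar\mu(T\setminus G_n)\le2^{-n}$. The sets $G_n':=\bigcap_{j\ge n}G_j$ increase, and their union contains a $\bar\mu$-conull saturated Borel set $T'$. On $T'$, let the classes of $\RR_n$ be the components of $G'_n\cap T'$ and the remaining singletons. These relations increase. Their union is $\RR$ on $T'$, since every finite path in $T'$ lies in some $G_n'$. This proves (i).

$[\mathrm{(ii)}\Rightarrow\mathrm{(iii)}]$ Take $x^n\in U$ with $\max_tf_t(x^n)\le\sup(\rD)+1/n$, and put $m:=\sum_i(\theta_i)_*\mu$. The sequence is bounded in the reflexive space $L^2(m;Y)$. By Mazur's lemma, suitable convex combinations of its tails converge in norm, and along a subsequence $m$-almost everywhere, to a Borel map $x:\Omega\to B$. The convexity and continuity of $g(t,\cdot)$ give (iii).

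$[\mathrm{(iii)}\Rightarrow\mathrm{(iv)}]$ Apply (iii) to an optimal measure in Lemma \ref{values}(i).
\end{proof}

Statement (iii) is reverse strong duality with a measurable solution in place of a continuous one. The next result shows that amenability is exactly what allows one to ignore regularity when solving a system approximately.

\begin{corollary}[Characterization of the Farkas lemma]\label{farkas}
A pattern with countable fibres is amenable if and only if, for every local program with $\dim Y<\infty$, the following statements are equivalent:

$\mathrm{(i)}$ For each $\varepsilon>0$ there is a continuous $x:\Omega\to B$ with $f_t(x)\le\varepsilon$ for all $t\in K$.

$\mathrm{(ii)}$ There is a map $x:\Omega\to B$, possibly non-measurable, with $f_t(x)\le0$ for all $t\in K$.

$\mathrm{(iii)}$ $\inf_{x\in U}\sum_{t\in H}\lambda_tf_t(x)\le0$ for all finite $H\subset K$ and $\lambda\in\R^H_+$.
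\end{corollary}

\begin{proof}
Statement (i) says that $\inf(\rP)\le0$. By Lemma \ref{values}, each of (ii) and (iii) says that $\sup(\rD)\le0$. Since a constant may be added to $g$, the conclusion follows from Theorem \ref{amen}.
\end{proof}

Other objectives can be treated under a constraint qualification.

\begin{corollary}[Zero duality gap under Slater's condition]
Let the pattern be amenable, and let $f_t$, $t\in K$, come from a local program. Let $f(x)=g_0(x(\omega_1),\dots,x(\omega_p))$, with $g_0$ convex and Lipschitz on $B^p$. If $\max_{t\in K}f_t(\hat x)<0$ for some $\hat x\in U$, then
\[
\inf\{f(x):x\in U,\ f_t(x)\le0\ \forall t\in K\}=\sup_{\substack{H\in\FF(K)\\ \lambda\in\R_+^H}}\inf_{x\in U}\Big\{f(x)+\sum_{t\in H}\lambda_tf_t(x)\Big\}.
\]
\end{corollary}

\begin{proof}
We may assume that $g_0$ is $1$-Lipschitz. Let $\alpha$ be smaller than the left-hand side. Then
\[
\inf_{x\in U}\max\Big\{f(x)-\alpha,\ \max_{t\in K}f_t(x)\Big\}>0.
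\]
Otherwise, convex combinations of almost minimizing points with $\hat x$ would give feasible points $x^n$ with $\limsup_n f(x^n)\le\alpha$.

Add to $T$ an isolated index $t_0$ that uses $\omega_1,\dots,\omega_p$, repeating maps so that all indices have equally many. Adjoining $t_0$ to an admissible set merges at most $p$ finite components, so the cut number is still zero. By Lemma \ref{upper}, there are a finite $H$ and non-negative multipliers with $\lambda_0(f-\alpha)+\sum_{t\in H}\lambda_tf_t>0$ on $U$. Evaluation at $\hat x$ shows that $\lambda_0>0$. Dividing by $\lambda_0$, we see that the right-hand side is at least $\alpha$. Weak duality gives the opposite inequality.
\end{proof}

Sternfeld \cite{Ste} showed that, with three or more summands, representability by sums of bounded superpositions does not imply representability of continuous functions by continuous ones. Amenability restores this implication for any number of summands.

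\begin{corollary}[Linear superpositions]
Let the pattern be amenable, let $a_1,\dots,a_r\in C(T)$, and put $(Lx)(t):=\sum_ia_i(t)x(\theta_it)$ for bounded $x:\Omega\to\R$. Then, for each $h\in C(T)$,
\[
\inf_{x\in C(\Omega)}\|h-Lx\|_\infty=\inf_{x\in\ell_\infty(\Omega)}\|h-Lx\|_\infty.
\]
Moreover, if $C(T)\subset L(\ell_\infty(\Omega))$, then $C(T)=L(C(\Omega))$.
\end{corollary}

\begin{proof}
Let $x^0$ be bounded and put $R:=\|x^0\|_\infty$. Apply Theorem \ref{amen} and Lemma \ref{values}(iii) to a small positive multiple of $g(t,\xi)=|h(t)-R\sum_ia_i(t)\xi_i|$. For each $\varepsilon>0$ we obtain a continuous $x$ with
\[
\|x\|_\infty\le R,\qquad\|h-Lx\|_\infty\le\|h-Lx^0\|_\infty+\varepsilon.
\]
This proves the first assertion. For the second, apply the open mapping theorem to $L$ on the Banach space $L^{-1}(C(T))$. It gives a constant $c$ such that every $h\in C(T)$ has a bounded preimage of norm at most $c\|h\|_\infty$. So there is a continuous $x$ with $\|x\|_\infty\le c\|h\|_\infty$ and $\|h-Lx\|_\infty\le\|h\|_\infty/2$. Iterate on the remainder and sum the resulting series.
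\end{proof}

\section{$\HH_k$-duality}

We now estimate the gap left by $k$ multipliers. We allow $k=\infty$, with $\HH_\infty:=\FF(T)$.

Let a group $\Gamma$ be generated by a finite symmetric set $S$ containing the identity. Its \textit{isoperimetric profile} is
\[
J(k):=\inf\big\{|SF\setminus F|/|F|:\ F\subset\Gamma\text{ finite},\ 0<|F|\le k\big\}.
\]
By F\o lner's criterion, $\Gamma$ is amenable if and only if $J(\infty)=0$.

\begin{corollary}[$\HH_k$-duality for group actions]\label{groups}
Let $\Gamma$ act by homeomorphisms on $T=\Omega$, and let the pattern consist of the maps $t\mapsto st$, $s\in S$. Then $\gamma(\HH_k)\le2J(k)$. If the action is free and preserves a probability measure, then
\[
\frac{J(k)}{2|S|^2}\le\gamma^{|S|}(\HH_k)\le\gamma(\HH_k)\le2J(k).
\]
\end{corollary}

\begin{proof}
Fix a local program, a finite $F\subset\Gamma$ with $0<|F|\le k$, a dense sequence $(x^n)$ in $U$ and $\delta>0$. Put $v:=\sup(\rD_{\HH_k})$. Let $n(\omega)$ be the least $n$ with $f_t(x^n)<v+\delta$ for all $t\in F\omega\cap K$, and define the Borel map
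\[
x(\omega):=\frac1{|F|}\sum_{b\in F^{-1}}x^{n(b\omega)}(\omega).
\]
Fix $t\in K$ and put $z:=|F|^{-1}\sum_{b\in F^{-1}}x^{n(bt)}\in U$. Since $t\in Fbt$ for each $b\in F^{-1}$, convexity gives $f_t(z)<v+\delta$. For $s\in S$, the vectors $x(st)$ and $z(st)$ are the averages of $x^{n(bt)}(st)$ over $b\in F^{-1}s$ and over $b\in F^{-1}$, respectively. Their distance is at most $2|s^{-1}F\setminus F|/|F|$. Hence $f_t(x)\le v+\delta+2|SF\setminus F|/|F|$, and Lemma \ref{values}(i) gives the upper bound.

Now let the action be free, let $\mu$ be invariant, and let $G$ be $\HH_k$-admissible. For the components $C$ of $G$, the sets $N(C)=SC$ are disjoint, and $|SC|\ge(1+J(k))|C|$ by freeness. Mass transport with $\rho=1$ gives $1\ge\mu(N(G))\ge(1+J(k))\mu(G)$. As $1+J(k)\le|S|$, we get
\[
\kappa(\HH_k)\ge\frac{J(k)}{1+J(k)}\ge\frac{J(k)}{|S|}.
\]
Apply Theorem \ref{main} with $r=d=|S|$.
\end{proof}

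Every action of an amenable group on $\Omega$ has an invariant probability measure. Thus, for instance, the worst gap with $k$ multipliers has exact order $k^{-1/n}$ for every free action of $\mathbb Z^n$.

In the next corollary $T$ and $\Omega$ are arbitrary sets. A \textit{discrete program} is given by a non-empty $K\subset T$, a finite-dimensional $Y$, and convex $1$-Lipschitz functions $g(t,\cdot)$ with $\sup_{t\in K}g(t,0)<\infty$. The unknown ranges over $B^\Omega$. Compactness gives $\min(\rP)=\sup(\rD)$, and the issue is whether the number of multipliers needed for a given accuracy can be bounded independently of the data.

We use the following known result \cite{BNSWW,Ele,Sak}. A connected graph of bounded degree has Yu's Property A if and only if it is \textit{weighted hyperfinite}: for each $\varepsilon>0$ there is $k$ such that, from any finite induced subgraph with non-negative vertex weights, one can delete at most a fraction $\varepsilon$ of the weight and leave components with at most $k$ vertices.

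\begin{corollary}[Uniform $\HH_k$-duality for discrete programs]\label{propA}
Assume that $\sup_\omega|I_T(\omega)|<\infty$ and that the constraint graph is connected. Then $\sup(\rD_{\HH_k})\to\min(\rP)$ as $k\to\infty$, uniformly over all discrete programs, if and only if the graph has Property A. The same holds if only linear programs are considered.
\end{corollary}

\begin{proof}
Let $\gamma_k$ be the supremum of $\min(\rP)-\sup(\rD_{\HH_k})$ over the class considered. Let $\kappa_k$ be the supremum of $\kappa(\HH_k)$ over the finite patterns $T'\to N(T')$, $T'\subset T$. Since $\min(\rP)$ is the supremum of the values of the finite subprograms, $\gamma_k$ does not change if only finite sets $K$ are allowed. Theorem \ref{main}, applied to the finite patterns, gives $\kappa_k/(2r)\le\gamma_k\le2\kappa_k$ for either class. Weighted hyperfiniteness is the statement that $\kappa_k\to0$.
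\end{proof}

We return to compact $T$ and $\Omega$. One subclass of local programs needs no assumption on the pattern, not even countable fibres. The next theorem is a convex and quantitative counterpart of the results on sums of two algebras in \cite{Kha,MO}. Its proof is modelled on the folklore fact that a planar compact convex set contains the centre of its bounding box.

\begin{theorem}[$\HH_k$-duality for two-point constraints]\label{two}
If $r=2$, every local program with $Y=\R$ satisfies
\[
\inf(\rP)\le\sup(\rD_{\HH_k})+\frac1k,\qquad k=1,2,\dots
\]
In particular, $\inf(\rP)=\sup(\rD)$.
\end{theorem}

\begin{proof}
Put $v:=\sup(\rD_{\HH_k})$. For $H\subset K$ with $|H|\le k$, let $\Sigma_H$ be the set of maps $x:\Omega\to[-1,1]$ with $f_t(x)\le v$ for all $t\in H$. It is compact, and it is non-empty by Lemma \ref{values}(ii). For $0\le j\le k$ put
\[
p_j(\omega):=\inf_{|H|\le j}\ \max_{x\in\Sigma_H}x(\omega),\qquad q_j(\omega):=\sup_{|H|\le j}\ \min_{x\in\Sigma_H}x(\omega).
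\]

These functions are Borel. Indeed, $p_0=1$. For $j\ge1$, the set $\{p_j<c\}$ is the projection of the set of $(\omega,t_1,\dots,t_j)\in\Omega\times K^j$ for which the system $x(\omega)\ge c$, $f_{t_l}(x)\le v$ $(1\le l\le j)$ has no solution. The tuples with prescribed coincidences among the points $\omega,\theta_it_l$ form a locally closed set, and solvability is a closed condition on it. So the set being projected is $\sigma$-compact, and so is its projection. The same argument applies to $q_j$.

For $\alpha\in\R$ let $h_j(\omega,\alpha):=\inf_{|H|\le j}\max_{x\in\Sigma_H}\alpha x(\omega)$. This equals $\alpha p_j(\omega)$ if $\alpha\ge0$ and $\alpha q_j(\omega)$ if $\alpha\le0$. Define
\[
\tilde x:=\frac1{2k}\sum_{j=0}^{k-1}(p_j+q_j).
\]
We have $h_j(\omega,\alpha)-h_j(\omega,-\alpha)=\alpha(p_j+q_j)(\omega)$ and $h_k(\omega,\alpha)-h_0(\omega,\alpha)\ge-2|\alpha|$. Hence
\begin{equation}
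\sum_{j=0}^{k-1}\big(h_{j+1}(\omega,\alpha)-h_j(\omega,-\alpha)\big)\ge2k\alpha\tilde x(\omega)-2|\alpha|.\label{tel}
\end{equation}

Fix $t\in K$, and write $\omega=\theta_1t$ and $\omega'=\theta_2t$. The function $g(t,\cdot)-v$ is the supremum of its affine minorants $\alpha\xi_1+\beta\xi_2-c$ with $|\alpha|+|\beta|\le1$. Fix one of them. If $|H|\le j<k$ and $x\in\Sigma_{H\cup\{t\}}$, then $x\in\Sigma_H$ and $\alpha x(\omega)\le c-\beta x(\omega')$. This and the symmetric argument give
\[
h_{j+1}(\omega,\alpha)\le c+h_j(\omega',-\beta),\qquad h_{j+1}(\omega',\beta)\le c+h_j(\omega,-\alpha).
\]
Add these inequalities over $j=0,\dots,k-1$ and use (\ref{tel}) twice. The result is $\alpha\tilde x(\omega)+\beta\tilde x(\omega')\le c+1/k$. Thus $f_t(\tilde x)\le v+1/k$ for all $t\in K$, and Lemma \ref{values}(i) concludes the proof.
\end{proof}

\begin{example}\rm
The constant in Theorem \ref{two} is optimal. Let $\sigma$ be an irrational rotation of the circle $K=T=\Omega$, and let $f_t(x)=\frac12(x(\sigma t)-x(t))$. Integration gives $\inf(\rP)=0$. Any $k$ indices split into orbit segments of length at most $k$. Letting $x$ decrease from $1$ in steps of $2/k$ along each segment, we get $\sup(\rD_{\HH_k})\le-1/k$.
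\end{example}

\begin{example}\rm
Theorem \ref{two} extends neither to three points nor to two unknown functions, even for analytic data and $K=T$. Let $a_1$ be the identity of $SO(3)$, and let $a_2,a_3\in SO(3)$ freely generate a free group. Consider the graph with vertex set $V=SO(3)\times\{+,-\}$ and edge set $E=SO(3)\times\{1,2,3\}$, in which $(u,i)$ joins $(u,+)$ to $(a_i^{-1}u,-)$. By freeness, its components are $3$-regular trees. Choose an end of each tree, so that each vertex has one parent and two children.

First take $T=V$, $\Omega=E$ and $Y=\R$, with
\[
f_{(u,+)}(x)=\frac13\sum_{i=1}^3x(u,i),\qquad f_{(u,-)}(x)=-\frac13\sum_{i=1}^3x(a_iu,i).
\]
Integration against the invariant measure of $SO(3)$ gives $\inf(\rP)=0$. Give each edge the value $\pm1$ according to the sign of its child endpoint. Every constraint then has the value $-1/3$, so $\sup(\rD)\le-1/3$.

Next take $T=E$, $\Omega=V$ and the Euclidean plane $Y$. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and put
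\[
f_{(u,i)}(x)=\tfrac12\big\langle e_i,\ x(u,+)+x(a_i^{-1}u,-)\big\rangle.
\]
Again $\inf(\rP)=0$. Give each vertex the value $-e_j$, where $j$ is the label of the edge to its parent. Every constraint then has the value $\frac12(-1+\frac12)$, so $\sup(\rD)\le-1/4$.
\end{example}

\begin{remark}\rm
The lower bound in Theorem \ref{main} concerns the worst program with a given pattern, and an individual program may have no gap although $\kappa(\HH)>0$. When a fibre is uncountable, the proof of that bound uses an infinite-dimensional $Y$. We do not characterize the patterns with uncountable fibres for which all programs with $\dim Y<\infty$ have zero gap.
\end{remark}

\end{document}
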